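# TF-CECA: Tuning-Free One-Peer SGD with a Smaller Leading Term than Optimally Tuned Parallel SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient descent lets $n$ agents train one model while each talks to a single peer per iteration. The DSGD-CECA algorithm of Ding et al. (2023) does so for any $n$. Its bound on the squared gradient norm has leading term $16\sqrt{L\Delta\sigma^2/(nT)}$, provided the learning rate is computed from the smoothness $L$, the initial gap $\Delta$, the noise level $\sigma$ and a heterogeneity bound. Later methods shorten the transient period but still need tuning, and known tuning-free methods lose at least a logarithmic factor in the leading term. We propose TF-CECA, a one-peer algorithm that needs only a crude bound on $|\ln L|$, which does not enter the leading term. Its leading term is $1.3\sqrt{L\Delta\sigma^2/(nT)}$, both in expectation and with high probability, under bounded variance and arbitrary heterogeneity. Its transient period is $O(n\log^2 n)$. We also show that neither DSGD-CECA nor parallel SGD can guarantee a factor below $\sqrt2$ with any constant learning rate, even at the best iterate. The proof combines a multiplicative learning-rate controller with a Moreau-envelope descent inequality.

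## 1. Introduction

In decentralized learning, agents hold private data and exchange vectors with a few peers in place of a server. On smooth nonconvex problems, a good method run for $T$ iterations guarantees

$$
\mathbb E\|\nabla f(\hat x)\|^2\le c\,\sqrt{\frac{L\Delta\sigma^2}{nT}}+\text{lower-order terms}. \tag{1}
$$

We call $c$ the *leading factor*. The iterations needed before the first term dominates are called *transient*. After them, the time to reach a given accuracy is proportional to $c^2$.

Ding et al. (2023) combined SGD with a communication-optimal exact consensus algorithm (CECA). Their main theorem bounds the average of $\mathbb E\|\nabla f\|^2$ over $T$ network-averaged iterates by

$$
16\Big(\frac{L\Delta\sigma^2}{nT}\Big)^{1/2}+24\Big(\frac{L^2\Delta^2\lceil\log_2n\rceil^2(\sigma^2+2b^2)}{T^2}\Big)^{1/3}+\frac{32\lceil\log_2 n\rceil L\Delta}{T}, \tag{2}
$$

where $b$ bounds the data heterogeneity. This gives $O(n^3\log^4n)$ transient iterations. Other methods reach $O(n\log^2n)$ with a bounded number of peers; see Table 1.

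**Table 1.** Guarantees for smooth nonconvex problems. "Peers" is the number of peers per iteration.

| Method | Peers | Leading factor | Trans. iters. | Must know |
|---|---|---|---|---|
| DSGD-CECA (Ding et al., 2023) | 1 | 16 | $O(n^3\log^4n)$ | $L,\Delta,\sigma,b$ |
| BTPP (You & Pu, 2024) | $\Theta(1)$ | 32 | $O(n\log^{12}n)$ | $L,\Delta,\sigma$ |
| Amelie SGD on a binary tree (Tyurin & Richtárik, 2024) | $\Theta(1)$ | $O(1)$ | $O(n\log^2n)$ | $L,\sigma$, target accuracy |
| Parallel SGD (Ghadimi & Lan, 2013) | global average | $\sqrt2$ | $O(n)$ | $L,\Delta,\sigma$ |
| Grid search (Attia & Koren, 2024; Khaled & Jin, 2024) | one machine | polylog of the range | n/a | parameter ranges |
| **TF-CECA** | **1** | **1.3** | $O(n\log^2n)$ | **a range for $L$** |

Two limitations remain. First, the methods with an absolute leading factor are tuned with quantities that a user rarely knows. Searching over learning rates divides the budget among the trials, so the leading factor grows with the search range. Second, none of these guarantees is better than that of tuned parallel SGD, whose factor is $\sqrt2$.

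*Can a one-peer method dispense with tuning at no cost in the leading term, and can it do better than tuned parallel SGD?* We show that one algorithm does both.

### 1.1 Contributions

- **Tuning is free in the leading term.** TF-CECA uses no information on $\Delta$, $\sigma$ or $b$, and no function values. It needs a number $\Lambda\ge|\ln L|$, which affects only a lower-order term and the minimum horizon.
- **The leading factor is below $\sqrt2$.** It can be brought arbitrarily close to $\frac{18}{17}\sqrt{3/2}<1.297$ (Theorem 4.4). No sharper analysis of DSGD-CECA or constant-rate parallel SGD could give this (Proposition 5.1). To our knowledge, these first two results are new even for $n=1$.
- **The other parts of (2) also improve.** The $T^{-2/3}$ term disappears, the heterogeneity is arbitrary, and only the global objective has to be smooth. The bound holds with high probability for one model held by all agents. Every $n$ is allowed in both the 1-port and the 2-port model.

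**Notes.** As in Ding et al. (2023), any two agents may be connected and the message schedule is deterministic. Our agents also share a random seed, which they use to choose query points. The order $O(n\log^2n)$ of the transient period is already known for tuned methods. Our lower-order constants are very large, so the result concerns what can be guaranteed, and we make no claim about practical speed.

## 2. Preliminary and Related Work

### 2.1 Preliminary

**Problem.** The agents start from a common point $x^{(0)}$ and minimize

$$
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}F(x;\xi_i),\qquad x\in\mathbb R^d .
$$

**Communication models.** In one iteration, an agent computes at most one stochastic gradient, sends at most one vector of $\mathbb R^d$, and receives at most one. In the *1-port model* it sends to and receives from the same peer. In the *2-port model* the two peers may differ.

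**Assumptions.** The constants $L,\Delta,\sigma$ are positive and are not given to the algorithm.

**Assumption 2.1 (Global smoothness).** Each $f_i$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f(x^{(0)})-\inf f\le\Delta$.

**Assumption 2.2 (Gradient noise).** All samples are independent. For every $x$,

$$
\mathbb E\nabla F(x;\xi_i)=\nabla f_i(x),\qquad \frac1n\sum_{i=1}^n\mathbb E\|\nabla F(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2 .
$$

Both follow from the assumptions behind (2).

**Notations.** We write

$$
\tau=\lceil\log_2n\rceil+2,\qquad \kappa=\tfrac{17}{18},\qquad c_\star=\kappa^{-1}\sqrt{3/2}=1.2967\ldots
$$

The map $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[0,1]$.

### 2.2 Related work

**Sparse topologies and transient iterations.** Lian et al. (2017) proved linear speedup for decentralized SGD. One-peer topologies were designed by Ying et al. (2021), Song et al. (2022), Ding et al. (2023) and Takezawa et al. (2023). Lu & De Sa (2021) obtained nearly optimal rates by pairing minibatches with several communication rounds, and we use this pairing too. Tree-based methods appear in You & Pu (2024), Tyurin & Richtárik (2024) and Tyurin (2026). All these guarantees use problem constants. The order of the leading term in (1) is optimal (Arjevani et al., 2023), so only its factor can be improved.

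**Optimization without tuning.** The closest results are those of Attia & Koren (2024) and Khaled & Jin (2024). They search a grid of learning rates and match tuned SGD up to polylogarithmic factors, under bounded or light-tailed noise. The decentralized method of Li et al. (2024) needs no constants and has the right order in $nT$, but not the optimal dependence on $L,\Delta,\sigma$. In nonsmooth convex optimization, Carmon & Hinder (2024) proved that adapting to unknown constants must cost an unbounded factor. Theorem 4.4 shows that the leading term of the smooth nonconvex problem has no such cost.

**Techniques we borrow.** Comparing realized with predicted decrease is the principle of line search (Armijo, 1966; Paquette & Scheinberg, 2020). Our analysis of the multiplicative update resembles the wealth argument of coin betting (Orabona & Pál, 2016). Cutkosky et al. (2023) estimate function differences from gradients at random points of a segment. Selecting the output with fresh gradient estimates follows Ghadimi & Lan (2013), and the robust center is from Nemirovski & Yudin (1983) and Hsu & Sabato (2016). Davis & Drusvyatskiy (2019) used the Moreau envelope as a potential for SGD. We exploit the fact that its upper curvature is strictly below $L$.

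## 3. Estimation by Exact Consensus

The algorithm takes three integers: the horizon $T$, a range parameter $\Lambda\ge\max\{2,\ln T\}$, and a precision $q\ge1000$. The last can be fixed once for all problems. Set

$$
\begin{gathered}
\theta=1/q,\qquad m=q^2\Lambda,\qquad R=4\Lambda,\qquad \mathcal G=\{e^{j/q}:j\in\mathbb Z,\ |j|\le2q\Lambda\},\\
W=q^2|\mathcal G|+1,\qquad \Gamma=(q+1)(q+2)\tau mRW,\qquad P=\lfloor T/\Gamma\rfloor,\qquad H=qRWP .
\end{gathered}
$$

We assume throughout that

$$
T\ge(18q\Lambda)^3\,\Gamma . \tag{3}
$$

The right side is $O(q^{10}\tau\Lambda^6)$.

### 3.1 A common stochastic gradient

**Exact averaging.** CECA gives every agent the exact average of $n$ local vectors in $\lceil\log_2n\rceil$ iterations, using a fixed schedule. This holds for every $n$ in the 2-port model (Bar-Noy et al., 1993) and for even $n$ in the 1-port model (Ding et al., 2023).

For odd $n\ge3$ in the 1-port model, agent 1 first receives the vector of agent $n$ and adds it to its own. Agents $1,\dots,n-1$ then run CECA and multiply the result by $(n-1)/n$. Finally, agent 1 sends the result to agent $n$. So $\tau$ iterations always suffice.

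**The oracle $G$.** At a common point $x$, each agent averages $q\tau$ fresh stochastic gradients, and the network averages the results. We denote the outcome by $G(x)$. One call takes at most $(q+1)\tau$ iterations, and

$$
\mathbb EG(x)=\nabla f(x),\qquad \mathbb E\|G(x)-\nabla f(x)\|^2\le v^2:=\frac{\sigma^2}{nq\tau}.
$$

### 3.2 Robust estimates of gradients and decreases

Given $R$ points, consider for each one the smallest closed ball around it that contains more than $R/2$ of them. Their *robust center* is the first point whose ball has the least radius.

**Gradient estimate.** $\hat g(x)$ is the robust center of $R$ independent averages, each of $P$ calls to $G(x)$.

**Decrease estimate.** $\hat D(x,s)$ is the robust center of $R$ independent copies of

$$
-\frac1{WP}\sum_{l=1}^{WP}\langle G(x+U_ls),s\rangle, \tag{4}
$$

where the $U_l$ are independent and $U_l$ is uniform on $[\frac{l-1}{WP},\frac{l}{WP}]$.

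**Lemma 3.1 (Estimation error).** Let $u\ge1$. Conditionally on the past, each of the following holds with probability at least $1-(3u)^{-R}$:

$$
\|\hat g(x)-\nabla f(x)\|\le\frac{18uv}{\sqrt P},
$$

$$
\big|\hat D(x,s)-\big(f(x)-f(x+s)\big)\big|\le18u\Big(\frac{v\|s\|}{\sqrt P}+\frac{L\|s\|^2}{(WP)^{3/2}}\Big).
$$

We call an estimate *accurate* if it satisfies its bound with $u=1$. All proofs are in the appendix.

## 4. TF-CECA Algorithm

**Challenges.** There are three obstacles. First, almost the whole budget must be spent at good learning rates, so we cannot run a grid of them side by side. Second, the agents must recognize a harmful run without function values and without error bars, since $L$ and $\sigma$ are unknown. Third, every iterate of constant-rate SGD can be as bad as the factor $\sqrt2$ allows, so we have to look for the output away from the trajectory.

### 4.1 Algorithm development

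**Algorithm description.** TF-CECA runs SGD in $m$ blocks. After each block it probes a few nearby points, measures the decrease of $f$, and compares it with the decrease predicted by the smallest gradient it saw. The resulting score determines whether the block is kept and how the learning rate changes.

> **Algorithm 1: TF-CECA**
>
> Set $\gamma_0=e^{-2\Lambda}$. For $k=0,\dots,m-1$:
>
> 1. **Run.** Set $z_0=x^{(k)}$ and $z_{t+1}=z_t-\gamma_kG(z_t)$ for $0\le t<H$. Let $s=z_H-z_0$.
> 2. **Probe.** Compute $\hat g(z_0)$. Draw $q$ independent uniform indices from $\{0,\dots,H-1\}$. For each drawn index $t$ and each $\mu\in\mathcal G$, set $p_0=z_t$ and compute
> $$p_{j+1}=z_t-\mu\,\hat g(p_j),\qquad j=0,\dots,q-1 .$$
> Let $\hat a_k$ be the least norm among these $W$ gradient estimates.
> 3. **Score.** Set $r_k=0$ if $\hat a_k=0$, and otherwise
> $$r_k=\operatorname{clip}\Big(\frac{\hat D(z_0,s)-\theta\|s\|^2/(\gamma_kH)}{\kappa\gamma_kH\hat a_k^2}-2\theta\Big).$$
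> 4. **Update.** Set $x^{(k+1)}=z_H$ if $r_k>0$, and $x^{(k+1)}=x^{(k)}$ otherwise. Set
> $$\gamma_{k+1}=\gamma_k\big(1+\theta(r_k-\tfrac12)\big).$$
>
> Output the point $\hat x$ whose gradient estimate had the least norm over all blocks.

**Implementation.** All agents receive the same values of $G$ and use the same seed. They therefore make the same decisions with no further messages. A block makes $(q+2)RWP$ calls to $G$, so the algorithm takes at most $\Gamma P\le T$ iterations. Steps 2 and 3 use only a fraction $2/(q+2)$ of the calls. This is why the size of the grid $\mathcal G$ does not affect the leading term.

### 4.2 Convergence analysis

**The envelope is flatter than $f$.** Define

$$
\Phi(x)=\min_y\Big\{f(y)+\frac{3L}2\|y-x\|^2\Big\}.
$$

The minimized function is strongly convex. Let $p(x)$ be its minimizer and let $h(x)=\nabla f(p(x))$, so that $p(x)=x-h(x)/(3L)$. Step 2 approximates $p(z_t)$ when $\mu$ is near $1/(3L)$.

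**Lemma 4.1 (Envelope).** Fix $x$, and let $g=\nabla f(x)$, $h=h(x)$ and $a=\min\{\|g\|,\|h\|\}$. Then

1. $\Phi(x+u)\le\Phi(x)+\langle h,u\rangle+\frac{3L}8\|u\|^2$ for all $u$;
2. $\langle g,h\rangle\ge\kappa a^2$ and $\max\{\|g\|,\|h\|\}\le\frac32a$;
3. $0\le f(x)-\Phi(x)\le\|g\|^2/(4L)$.

Using $\Phi$ in place of $f$ multiplies the cost of noise by $3/4$ and the drift by only $17/18$. This is the origin of the factor $c_\star=\sqrt2\cdot\sqrt{3/4}\cdot\frac{18}{17}$.

**Two properties of the score.** The following quantities appear only in the analysis. Let $N=mH$, $\bar\Delta=\max\{\Delta,v^2/(LN)\}$, and

$$
\gamma_\star=\min\Big\{\frac\theta L,\sqrt{\frac{8\bar\Delta}{3Lv^2N}}\Big\},\qquad
\varepsilon^2=\max\Big\{(1+80\theta)\frac{2\bar\Delta}{\kappa\gamma_\star N},\ \frac{324q^2v^2}{P}\Big\}. \tag{5}
$$

Call block $k$ *regular* if all its estimates are accurate, $\gamma_k\le m\gamma_\star$, and $\hat a_k>\varepsilon$. Let $\tilde r_k=r_k$ if block $k$ is regular, and $\tilde r_k=1$ otherwise. Let $\mathcal F_k$ be the history before block $k$.

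**Lemma 4.2 (The score certifies descent).** If block $k$ is regular, then

$$
f(x^{(k)})-f(x^{(k+1)})\ge\kappa H\varepsilon^2\gamma_kr_k .
$$

**Lemma 4.3 (Small learning rates score well).** If $|\ln L|\le\Lambda$, then

$$
\mathbb E[\tilde r_k\mid\mathcal F_k]\ge1-28\theta-\frac{\gamma_k}{2\gamma_\star}.
$$

The update in Step 4 keeps the average score from rising much above $1/2$. By Lemma 4.3, the average learning rate must then be nearly $\gamma_\star$ or larger. By Lemma 4.2, such learning rates would decrease $f$ by more than $\Delta$ unless some probe finds a small gradient. Appendix B.4 makes this precise.

**Convergence property.**

**Theorem 4.4 (Convergence property).** Let Assumptions 2.1 and 2.2 hold. Let $q\ge1000$ and $\Lambda\ge\max\{2,\ln T,|\ln L|\}$ be integers satisfying (3). Define

$$
\mathcal B=\max\Big\{\Big(1+\frac{90}q\Big)c_\star\sqrt{\frac{L\Delta\sigma^2}{nT}},\ \ \frac{3q^2\tau L\Delta}{T},\ \ \frac{Cq^8\Lambda^3\sigma^2}{nT}\Big\},
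$$

where $C$ is an absolute constant. For every $n$, in either communication model, all agents hold the same output $\hat x$ after $T$ iterations, and

$$
\mathbb P\big(\|\nabla f(\hat x)\|^2\le\mathcal B\big)\ge1-e^{-\Lambda},\qquad
\mathbb E\|\nabla f(\hat x)\|^2\le\mathcal B+\frac{4L\Delta}T .
$$

In particular, for $q=40000$ both bounds are at most

$$
1.3\sqrt{\frac{L\Delta\sigma^2}{nT}}+O\Big(\frac{\tau L\Delta}T+\frac{\Lambda^3\sigma^2}{nT}\Big).
$$

**Remark 4.5 (Transient iterations).** Fix $q$ and take $\Lambda=\lceil\ln^2T\rceil$. This covers every $L$ between $T^{-\ln T}$ and $T^{\ln T}$, and all $\Delta$ and $\sigma$. Condition (3) holds and the first term of $\mathcal B$ is the largest once $T$ exceeds a constant multiple of

$$
\frac{n\tau^2L\Delta}{\sigma^2}+\Lambda^6\Big(\tau+\frac{\sigma^2}{nL\Delta}\Big).
$$

For fixed $L,\Delta,\sigma$, this gives $O(n\log^2n)$ transient iterations.

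**Remark 4.6 (Unknown horizon).** Restart the algorithm of Remark 4.5 with doubling horizons, and report the output of the last finished run. At time $t$ that run has horizon above $t/4$. So $T$ can also be removed from the inputs, with leading factor $2.6$.

## 5. Lower Bounds

The first result shows that tuned SGD does not have the guarantee of Theorem 4.4. Drori & Shamir (2020) used examples of this kind to show that the order of the SGD rate is tight. Here we keep track of the constant.

**Proposition 5.1.** Fix $n,T,L,\Delta,\sigma$ and any learning rate $\gamma>0$. Run DSGD-CECA or parallel SGD, and let $\bar x^{(k)}$ be the averaged model. There is an instance with identical $L$-smooth local functions, initial gap at most $\Delta$ and noise variance $\sigma^2$ on which, with probability at least $0.99$,

$$
\min_{0\le k\le T}\|\nabla f(\bar x^{(k)})\|^2\ge\sqrt{\frac{2L\Delta\sigma^2}{nT}}-\frac{\sigma^2}{nT}.
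$$

The second result is a standard two-point bound. Khaled & Jin (2024) give a related obstruction.

**Proposition 5.2.** Let $2\le\Lambda\le2nT$. For every $L,\sigma$ and every algorithm, there is an instance with $L\Delta=\Lambda\sigma^2/(8nT)$ on which $\|\nabla f(\hat x)\|^2\ge\Lambda\sigma^2/(4nT)$ with probability greater than $e^{-\Lambda}$.

On this instance, under (3), the first two terms of $\mathcal B$ are $O(\sqrt\Lambda\,\sigma^2/(nT))$. So the third term cannot be dropped from the high-probability bound, although its power of $\Lambda$ may be improvable.

## 6. Conclusion

TF-CECA communicates with one peer per iteration, works for any number of agents, and requires no tuning beyond a crude range for $L$. It reduces the leading factor of the DSGD-CECA theorem from 16 to 1.3, below the $\sqrt2$ of optimally tuned parallel SGD, with $O(n\log^2n)$ transient iterations. We do not know the smallest possible leading factor. Reducing the lower-order constants to a practical size is also open.

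## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Armijo, L. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 1966.
- Attia, A. and Koren, T. How free is parameter-free stochastic optimization? *ICML*, 2024.
- Bar-Noy, A., Kipnis, S., and Schieber, B. An optimal algorithm for computing census functions in message-passing systems. *Parallel Process. Lett.*, 1993.
- Carmon, Y. and Hinder, O. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
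- Ding, L., Jin, K., Ying, B., Yuan, K., and Yin, W. DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm. *ICML*, 2023.
- Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- Dubins, L. and Savage, L. A Tchebycheff-like inequality for stochastic processes. *PNAS*, 1965.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- Khaled, A. and Jin, C. Tuning-free stochastic optimization. *ICML*, 2024.
- Li, J., Chen, X., Ma, S., and Hong, M. Problem-parameter-free decentralized nonconvex stochastic optimization. Preprint, 2024.
- Lian, X., et al. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.
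- Lu, Y. and De Sa, C. Optimal complexity in decentralized training. *ICML*, 2021.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Orabona, F. and Pál, D. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- Paquette, C. and Scheinberg, K. A stochastic line search method with expected complexity analysis. *SIAM J. Optim.*, 2020.
- Song, Z., et al. Communication-efficient topologies for decentralized learning with $O(1)$ consensus rate. arXiv:2210.07881, 2022.
- Takezawa, Y., Sato, R., Bao, H., Niwa, K., and Yamada, M. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. arXiv:2305.11420, 2023.
- Tyurin, A. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- Tyurin, A. and Richtárik, P. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
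- Ying, B., et al. Exponential graph is provably efficient for decentralized deep training. *NeurIPS*, 2021.
- You, R. and Pu, S. B-ary tree push-pull method is provably efficient for distributed learning on heterogeneous data. arXiv:2404.05454, 2024.

## Appendix A. Probability Tools

We use two classical inequalities.

**Dubins–Savage (1965).** Let $M$ be a finite sum of square-integrable martingale differences, and let $V$ be the sum of their conditional variances. For $\alpha,\beta>0$,

$$
\mathbb P(M\ge\alpha V+\beta)\le\frac1{1+\alpha\beta}.
$$

**Azuma–Hoeffding.** If $X_k\in[0,1]$ is $\mathcal F_{k+1}$-measurable, then

$$
\mathbb P\Big(\sum_{k<m}\big(X_k-\mathbb E[X_k\mid\mathcal F_k]\big)\le-\theta m\Big)\le e^{-2\theta^2m}.
$$

**Proof of Lemma 3.1.** Let $Y_1,\dots,Y_R$ be independent with $\mathbb E\|Y_i-y\|^2\le\rho^2$. Call $Y_i$ good if $\|Y_i-y\|\le6u\rho$. By Chebyshev's inequality and a union bound over subsets, at least $R/2$ points fail to be good with probability at most $2^R(36u^2)^{-R/2}=(3u)^{-R}$.

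Otherwise, the ball of radius $12u\rho$ around any good point contains a majority. The same is then true of the ball of that radius around the robust center, so this ball contains a good point. Hence the center is within $18u\rho$ of $y$.

For $\hat g$, take $\rho=v/\sqrt P$. For $\hat D$, the mean of (4) is

$$
-\int_0^1\langle\nabla f(x+ts),s\rangle\,dt=f(x)-f(x+s).
$$

The summands of (4) are independent, and $\langle\nabla f(x+U_ls),s\rangle$ ranges over an interval of length at most $L\|s\|^2/(WP)$. So the variance of (4) is at most $v^2\|s\|^2/(WP)+L^2\|s\|^4/(WP)^3$, which gives the second bound. ∎

## Appendix B. Convergence Property of TF-CECA

Definition (5), together with $H\ge qP$ and $N\ge q$, gives

$$
\frac{18v}{\sqrt P}\le\theta\varepsilon,\qquad
\frac{v^2}{H}\le\frac{\theta^3\varepsilon^2}{324},\qquad
\frac1{LN}\le\gamma_\star\le\frac\theta L,\qquad
\frac{3Lv^2}{8\kappa\varepsilon^2}\le\frac{3Lv^2\gamma_\star N}{16\bar\Delta}\le\frac1{2\gamma_\star}. \tag{6}
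$$

In particular, an accurate gradient estimate has error at most $\theta\varepsilon$.

### B.1 Proof of Lemma 4.1

Write $p=p(x)$.

For part 1, use $y=p+\frac34u$ in the definition of $\Phi(x+u)$. Since $x-p=h/(3L)$,

$$
f(y)\le f(p)+\tfrac34\langle h,u\rangle+\tfrac{9L}{32}\|u\|^2,
$$

$$
\tfrac{3L}2\|x+u-y\|^2=\tfrac{3L}2\|x-p\|^2+\tfrac14\langle h,u\rangle+\tfrac{3L}{32}\|u\|^2 .
$$

Adding the two lines proves part 1.

For part 2, smoothness gives $\|g-h\|\le L\|x-p\|=\|h\|/3$. Hence $\frac23\|h\|\le\|g\|\le\frac43\|h\|$, and

$$
\langle g,h\rangle=\tfrac12\big(\|g\|^2+\|h\|^2-\|g-h\|^2\big)\ge\tfrac12\|g\|^2+\tfrac49\|h\|^2\ge\kappa a^2 .
$$

For part 3, taking $y=x$ gives $\Phi(x)\le f(x)$. For every $y$, smoothness gives

$$
f(y)+\tfrac{3L}2\|y-x\|^2\ge f(x)+\langle g,y-x\rangle+L\|y-x\|^2\ge f(x)-\frac{\|g\|^2}{4L}.\qquad∎
$$

### B.2 Proof of Lemma 4.2

Drop the index $k$, and write $D=f(z_0)-f(z_H)$ and $\hat D=\hat D(z_0,s)$. We first show that a regular block satisfies

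$$
|\hat D-D|\le\frac{\theta\|s\|^2}{\gamma H}+\theta\gamma H\varepsilon^2 . \tag{7}
$$

By (6), the first error term in Lemma 3.1 is at most

$$
\theta\varepsilon\|s\|\le\frac\theta2\Big(\frac{\|s\|^2}{\gamma H}+\gamma H\varepsilon^2\Big).
$$

For the second, (3) gives $WP\ge4q^3\Lambda(18q\Lambda)^3\ge(144q^3\Lambda^2)^2$. Regularity gives $L\gamma\le\theta m$. Therefore

$$
36qL\gamma H\le36mH=144q^3\Lambda^2\,WP\le(WP)^{3/2}.
$$

So $18L\|s\|^2/(WP)^{3/2}\le\theta\|s\|^2/(2\gamma H)$, and (7) follows.

If $r=0$, the point does not move and the lemma is trivial. If $r>0$, then $r$ is at most the unclipped score. By (7) and $\hat a>\varepsilon$,

$$
D\ge\kappa\gamma H\hat a^2(r+2\theta)-\theta\gamma H\varepsilon^2\ge\kappa H\varepsilon^2\gamma r .\qquad∎
$$

### B.3 Proof of Lemma 4.3

Condition on $\mathcal F_k$ and drop the index $k$. The claim is trivial if $\gamma>2\gamma_\star$, so assume $\gamma\le2\gamma_\star$. Then $L\gamma\le2\theta$. Put

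$$
g_t=\nabla f(z_t),\quad h_t=h(z_t),\quad a_t=\min\{\|g_t\|,\|h_t\|\},\quad \zeta_t=G(z_t)-g_t,\quad S=\sum_{t<H}a_t^2 ,
$$

where $G(z_t)$ is the value used in Step 1 of the algorithm.

**Step I: descent along the block.** The score measures $f$, while Lemma 4.1 concerns $\Phi$. We therefore use a potential that changes gradually into $f$. Let

$$
\beta_t=\min\{1,\theta L\gamma(H-t)\},\qquad \Psi_t=\beta_t\Phi+(1-\beta_t)f .
$$

Then $\Psi_0\le f$ and $\Psi_H=f$. Since $0\le\beta_t-\beta_{t+1}\le\theta L\gamma$, Lemma 4.1(3) gives

$$
\Psi_{t+1}(z_t)-\Psi_t(z_t)\le\frac{\theta\gamma}4\|g_t\|^2 .
$$

Let $u_t=\beta_{t+1}h_t+(1-\beta_{t+1})g_t$ and $L_t=L(1-\beta_{t+1}/4)$. Lemma 4.1(1) and the smoothness of $f$ give

$$
\Psi_{t+1}(z_{t+1})-\Psi_{t+1}(z_t)\le-\gamma\langle u_t,g_t+\zeta_t\rangle+\frac{L_t\gamma^2}2\|g_t+\zeta_t\|^2 .
$$

By Lemma 4.1(2), we have $\langle u_t,g_t\rangle\ge\kappa a_t^2$ and $(\frac\theta4+\frac{L_t\gamma}2)\|g_t\|^2\le3\theta a_t^2$. Add the last two displays and sum over $t$. This yields

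$$
\frac D\gamma\ge(\kappa-3\theta)S+M-\frac\gamma2\sum_{t<H}L_t\|\zeta_t\|^2,\qquad
M:=\sum_{t<H}\langle u_t-L_t\gamma g_t,\zeta_t\rangle . \tag{8}
$$

Also, $s=-\gamma\sum_t(g_t+\zeta_t)$, so Cauchy–Schwarz gives

$$
\frac{\|s\|^2}{\gamma^2H}\le\frac92S+\frac2H\Big\|\sum_{t<H}\zeta_t\Big\|^2 . \tag{9}
$$

**Step II: the noise terms.** We have $\|u_t-L_t\gamma g_t\|\le2a_t$. The conditional variances of the martingale $M$ therefore sum to at most $4v^2S$. Let

$$
\mathcal E=\{M\ge-\theta S-\theta H\varepsilon^2\}.
$$

Apply the Dubins–Savage inequality to $-M$ with $\alpha=\theta/(4v^2)$ and $\beta=\theta H\varepsilon^2$. With (6), it gives

$$
\mathbb P(\mathcal E^c)\le\frac{4v^2}{\theta^2H\varepsilon^2}\le\theta .
$$

Next, define

$$
Z=\frac\gamma2\sum_{t<H}L_t\|\zeta_t\|^2+\frac{4\theta}H\Big\|\sum_{t<H}\zeta_t\Big\|^2 .
$$

At most $1+1/(\theta L\gamma)\le2/(\theta L\gamma)$ indices have $\beta_{t+1}<1$. Thus $\sum_tL_t\le\frac34LH+\frac1{2\theta\gamma}$, and

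$$
\mathbb EZ\le\tfrac38L\gamma Hv^2+\frac{v^2}{4\theta}+4\theta v^2\le\tfrac38L\gamma Hv^2+\frac{v^2}\theta .
$$

By (6),

$$
\frac{\mathbb EZ}{\kappa H\varepsilon^2}\le\frac\gamma{2\gamma_\star}+\theta . \tag{10}
$$

If the block is regular and $\mathcal E$ holds, then (7), (8) and (9) give

$$
\hat D-\frac{\theta\|s\|^2}{\gamma H}\ge D-\frac{2\theta\|s\|^2}{\gamma H}-\theta\gamma H\varepsilon^2\ge\gamma\big[(\kappa-13\theta)S-2\theta H\varepsilon^2-Z\big]. \tag{11}
$$

**Step III: the probes bound $S$ from below.** Since $|\ln L|\le\Lambda$ and $\Lambda\ge2$, some $\mu\in\mathcal G$ satisfies $1-\theta\le3L\mu\le1$. Suppose the block is regular. Fix a drawn index $t$, consider the probes with this $\mu$, and let $e_j=L\|p_j-p(z_t)\|$. We have

$$
p_{j+1}-p(z_t)=-\mu\big(\hat g(p_j)-h_t\big)+\Big(\frac1{3L}-\mu\Big)h_t .
$$

Hence $e_{j+1}\le\frac13(e_j+\theta\varepsilon+\theta\|h_t\|)$, with $e_0=\|h_t\|/3$. It follows that

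$$
e_{q-1}\le3^{-q}\|h_t\|+\tfrac\theta2(\varepsilon+\|h_t\|)\le\theta(\|h_t\|+\varepsilon).
$$

So $\|\hat g(p_{q-1})\|\le(1+\theta)\|h_t\|+2\theta\varepsilon$. Also $\|\hat g(p_0)\|\le\|g_t\|+\theta\varepsilon$. Together these give $\hat a\le(1+\theta)a_t+2\theta\varepsilon$. Since $\hat a>\varepsilon$, every drawn index satisfies $a_t\ge(1-3\theta)\hat a$.

Let $\varphi$ be the fraction of $t<H$ for which $a_t$ is strictly smaller than its value at every drawn index. In a regular block,

$$
S\ge(1-\varphi)(1-6\theta)H\hat a^2 . \tag{12}
$$

The variable $\varphi$ is defined whether or not the block is regular. Given the trajectory, its mean is the probability that the last of $q+1$ independent uniform indices gives the strict minimum. By symmetry, $\mathbb E\varphi\le1/(q+1)\le\theta$.

**Step IV: conclusion.** Suppose the block is regular and $\mathcal E$ holds. By (11), (12) and $\hat a>\varepsilon$, the unclipped score is at least

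$$
(1-14\theta)(1-\varphi)(1-6\theta)-5\theta-\frac Z{\kappa H\varepsilon^2}\ \ge\ 1-25\theta-\varphi-\frac Z{\kappa H\varepsilon^2}.
$$

The right side is at most 1, so it also bounds $r$ from below. Since $\tilde r=1$ in a block that is not regular, and $\tilde r\ge0$ always, we have in all cases

$$
\tilde r\ge1-25\theta-\varphi-\frac Z{\kappa H\varepsilon^2}-\mathbf 1_{\mathcal E^c}.
$$

Taking expectations and using (10) proves the lemma. ∎

### B.4 Proof of Theorem 4.4

**Step I: a good event.** The algorithm computes at most $T\le e^\Lambda$ estimates. By Lemma 3.1, all are accurate except with probability $T3^{-4\Lambda}\le e^{-3\Lambda}$.

Let $\bar\gamma=\frac1m\sum_{k<m}\gamma_k$. By Lemma 4.3 and the Azuma–Hoeffding inequality, except with probability $e^{-2\theta^2m}=e^{-2\Lambda}$,

$$
\frac1m\sum_{k<m}\tilde r_k\ge1-29\theta-\frac{\bar\gamma}{2\gamma_\star}. \tag{13}
$$

Let $\mathcal A$ be the event that all estimates are accurate and (13) holds. Then $\mathbb P(\mathcal A)\ge1-e^{-\Lambda}$.

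**Step II: on $\mathcal A$, some $\hat a_k$ is at most $\varepsilon$.** Suppose not. By (6) and $N\le T$, we have $\gamma_0=e^{-2\Lambda}\le1/(LN)\le\gamma_\star$. So block 0 is regular.

If blocks $0,\dots,k-1$ are regular, then Lemma 4.2 and (5) give

$$
\sum_{l<k}\gamma_lr_l\le\frac\Delta{\kappa H\varepsilon^2}\le\frac{m\gamma_\star}{2(1+80\theta)}. \tag{14}
$$

Consequently $\gamma_k\le\gamma_0+\theta\sum_{l<k}\gamma_lr_l\le m\gamma_\star$. By induction, every block is regular, $\gamma_m\le m\gamma_\star$, and (14) holds for $k=m$.

Since $m\le T\le e^\Lambda$ and $\gamma_\star\le1/L\le e^\Lambda$, we have $\ln(\gamma_m/\gamma_0)\le4\Lambda$. The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$ then gives

$$
4\Lambda\ge\theta\sum_{k<m}\big(r_k-\tfrac12\big)-\frac{m\theta^2}4 .
$$

As $\Lambda=\theta^2m$, the average score is at most $\frac12+5\theta$. With (13), this yields $\bar\gamma\ge(1-68\theta)\gamma_\star$.

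Now sum the identity $\gamma_{k+1}-\gamma_k=\theta\gamma_k(r_k-\frac12)$ over $k$:

$$
\frac1m\sum_{k<m}\gamma_kr_k=\frac{\bar\gamma}2+\frac{\gamma_m-\gamma_0}{\theta m}\ge\frac{\bar\gamma}2-\theta\gamma_\star\ge(1-70\theta)\frac{\gamma_\star}2 .
$$

This contradicts (14), because $(1-70\theta)(1+80\theta)>1$ for $0<\theta\le10^{-3}$.

So on $\mathcal A$ the gradient estimate at $\hat x$ has norm at most $\varepsilon$. It is accurate, and therefore $\|\nabla f(\hat x)\|\le(1+\theta)\varepsilon$.

**Step III: the expectation.** Let $Y$ be the largest error among all gradient estimates. For $u\ge1$, Lemma 3.1 gives

$$
\mathbb P(Y>u\theta\varepsilon)\le T(3u)^{-4\Lambda}\le u^{-8}.
$$

Hence $\mathbb EY^2\le2\theta^2\varepsilon^2$.

The point $x^{(0)}$ is probed in block 0, so $\|\nabla f(\hat x)\|\le\|\nabla f(x^{(0)})\|+2Y$ always holds. Smoothness gives $\|\nabla f(x^{(0)})\|^2\le2L\Delta$. Splitting the expectation over $\mathcal A$ and its complement,

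$$
\mathbb E\|\nabla f(\hat x)\|^2\le(1+\theta)^2\varepsilon^2+4L\Delta e^{-\Lambda}+8\,\mathbb EY^2\le(1+3\theta)\varepsilon^2+\frac{4L\Delta}T .
$$

**Step IV: $(1+3\theta)\varepsilon^2\le\mathcal B$.** Since $P\ge q$, we have $T\le(1+\theta)\Gamma P$. Also $\Gamma P=(1+\theta)(1+2\theta)q\tau N$. Therefore

$$
\frac1N\le(1+5\theta)\frac{q\tau}T,\qquad \frac{v^2}N\le(1+5\theta)\frac{\sigma^2}{nT}. \tag{15}
$$

Because $N/P=mqRW=O(q^6\Lambda^3)$, the second entry of $\varepsilon^2$ in (5) is $O(q^8\Lambda^3\sigma^2/(nT))$. The first entry equals

$$
(1+80\theta)\max\Big\{c_\star\sqrt{\frac{L\bar\Delta v^2}N},\ \frac{2qL\bar\Delta}{\kappa N}\Big\}.
$$

If $\bar\Delta=v^2/(LN)$, this is at most $3v^2/N$, which is below the second entry. Otherwise $\bar\Delta=\Delta$. In that case (15) gives the first two terms of $\mathcal B$, because for $\theta\le10^{-3}$,

$$
(1+3\theta)(1+80\theta)\sqrt{1+5\theta}\le1+90\theta,\qquad
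\frac2\kappa(1+3\theta)(1+80\theta)(1+5\theta)\le3 .
$$

Finally, $(1+90/40000)\,c_\star<1.3$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Proposition 5.1

Let $\omega=\sigma^2/(nT)$ and $B=\sqrt{2L\Delta\omega}-\omega/2$. The claim is trivial if $B\le0$, so assume $B>0$. Put

$$
\rho=\min\Big\{\frac{L\gamma\sigma^2}{2n},B\Big\},\qquad a=\sqrt{B-\rho}.
$$

**The instance.** On $\mathbb R\times\mathbb R^{d'}$, let every local function be $f(w,y)=\phi(w)+\frac L2\|y\|^2$, where

$$
\phi(w)=\begin{cases}\frac L2w^2,&|w|\le a/L,\\[2pt] a|w|-\frac{a^2}{2L},&|w|>a/L.\end{cases}
$$

This function is $L$-smooth with minimum 0. The oracle adds $\mathcal N(0,\sigma^2I/d')$ noise to the $y$-component. Start at $w=a/L+\gamma aT$ and at any $y$ with $\|Ly\|^2=\rho$.

The initial gap is $B/(2L)+\gamma Ta^2$. If $a>0$, then $\gamma T=2\rho/(L\omega)$. In all cases, therefore,

$$
\gamma Ta^2=\frac{2\rho(B-\rho)}{L\omega}\le\frac{B^2}{2L\omega}.
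$$

So the gap is at most $(B^2+\omega B)/(2L\omega)\le\Delta$.

**The trajectory.** In both algorithms, all local copies share the same $w$-coordinate, which decreases by $\gamma a$ per iteration. The $w$-component of the gradient thus equals $a$ through iteration $T$.

In both algorithms, the query points also average to $\bar x^{(k)}$, and $\bar x^{(k)}$ moves by $-\gamma$ times the average stochastic gradient. For DSGD-CECA this is the lemma on averaged variables in the appendix of Ding et al. (2023). Hence

$$
\bar y^{(k+1)}=(1-L\gamma)\bar y^{(k)}-\gamma\bar\xi^{(k)},\qquad \bar\xi^{(k)}\sim\mathcal N\Big(0,\frac{\sigma^2}{nd'}I\Big).
$$

Let $\rho_k=\mathbb E\|L\bar y^{(k)}\|^2$, so $\rho_0=\rho$. If $\rho_k\ge\rho$, then

$$
\rho_{k+1}=(1-L\gamma)^2\rho_k+\frac{L^2\gamma^2\sigma^2}n\ge(1-L\gamma)^2\rho+2L\gamma\rho\ge\rho .
$$

Each $L\bar y^{(k)}$ is an isotropic Gaussian vector. The norm of its mean and its total variance do not depend on $d'$. So $\|L\bar y^{(k)}\|^2\to\rho_k$ in probability as $d'\to\infty$.

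For large $d'$, with probability at least $0.99$, all $T+1$ squared gradient norms are therefore at least $a^2+\rho-\omega/2=\sqrt{2L\Delta\omega}-\omega$. ∎

### C.2 Proof of Proposition 5.2

Let $\pi=\Lambda/(4nT)\le\frac12$ and $a^2=\pi\sigma^2$. Consider the two instances

$$
F_\pm(x;\xi)=\frac L2x^2\pm\frac{a\xi}{\pi}x,\qquad \xi\sim\mathrm{Bernoulli}(\pi),
$$

on $\mathbb R$, started at 0. Both have noise variance at most $\sigma^2$ and $L\Delta=a^2/2$.

All $nT$ samples vanish with probability $(1-\pi)^{nT}\ge e^{-\Lambda/2}$. On this event, the output has the same law in both instances. Every $x$ satisfies $\max_\pm|Lx\pm a|\ge a$. So in one of the instances, $|f'(\hat x)|^2\ge a^2$ with probability at least $\frac12e^{-\Lambda/2}>e^{-\Lambda}$. ∎
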